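# Continual Observation of Joins without Restarts

Claude

*Autonomous unpublished manuscript*

Dong, Chen, Luo, Shi, and Yi showed that the size of any join can be released over an infinite stream under pure differential privacy, with an error governed by the maximum frequencies of the current instance. Their proof analyzes two interleaved families of subroutines, sparse vector instances and binary mechanisms, which are restarted as the clipping thresholds double.

In this paper, we give a shorter proof in which nothing is restarted. All randomness is independent of the data, and each answer is given by an explicit formula. Privacy follows from two likelihood ratios, and utility from a union bound at the time of the query. The proof invokes no earlier theorem on differential privacy, and its error bound is slightly smaller than the original one.

Additional Key Words and Phrases: Differential privacy; Join query; Continual observation

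## 1 INTRODUCTION

Since the work of Dwork et al. [10] and Chan et al. [5], it has been known that a running count can be published under differential privacy (DP) with polylogarithmic error. The running size $Q(\mathbf I^{(t)})$ of a join is harder, because one tuple can take part in arbitrarily many join results. In $R_1(A)\bowtie R_2(A,B)$, for instance, a tuple of $R_1$ may match everything in $R_2$. The first solutions [12, 14] therefore assumed a bound $\boldsymbol\tau$ on the frequencies of the join keys, and scaled their noise to the resulting global sensitivity $\mathrm{GS}_Q(\boldsymbol\tau)$.

Dong et al. [7] removed this assumption. Let $\boldsymbol\mu=(\mu_b)_b$ list the actual maximum frequencies at time $t$, one for each join key $b$ of each relation. Their main result [7, Theorem 5.5] is an $\varepsilon$-DP mechanism, with parameters $\beta,\theta>0$, whose error at any given time $t$ is, with probability at least $1-\beta$,

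$$O\Big(\frac{\mathrm{GS}_Q(\boldsymbol\mu)}{\varepsilon\theta}\cdot\log^{1.5+\theta}t\cdot\sum_b\log^{1+\theta}\mu_b\cdot\log\frac{\log\mu_b}{\beta}\Big).\tag{1}$$

Their mechanism clips the stream and monitors each clipping threshold with the sparse vector technique (SVT) [11]. When an SVT instance halts, the threshold doubles, and both that instance and the binary mechanism start again with smaller budgets. The analysis has to cover all of these runs.

**Our contributions.** We prove this guarantee with a simpler mechanism and a simpler analysis. The setting is unchanged: arbitrary joins, pure DP, an infinite stream, and no constraints on the input. For $0<\theta\le1$, Theorem 5.1 gives the error

$$O\Big(\frac{\mathrm{GS}_Q(\boldsymbol\mu)}{\varepsilon\theta}\cdot\log^{1.5}t\cdot\log^{1+\theta}\big(\max_b\mu_b\big)\cdot\log\frac1\beta\Big),\tag{2}$$

which implies (1) for every $\theta>0$. Table 1 compares the two proofs.

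| | Dong et al. [7] | This paper |
|---|---|---|
| Thresholds | SVT, restarted after each doubling | Independent expiry times with an explicit law |
| Noise | A new binary mechanism after each doubling | One sequence, rescaled |
| Privacy | Supermodularity lemma, group privacy, adaptive composition of the runs | Two likelihood ratios |
| Utility | Accuracy of every SVT run and of the current binary mechanism | Three events at time $t$ |
| Imported results | SVT guarantee, binary mechanism guarantee, Laplace concentration | None |

Table 1. Ingredients of the two proofs.

**Technical highlight.** Two observations remove the restarts. First, tree noise hides every shift of small total variation. We measure the difference between two neighboring streams in units of the current noise scale. This normalized difference has small variation over the entire stream, even counting its jumps when thresholds change. One noise sequence therefore serves forever.

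Second, a candidate threshold need not wait for its predecessor to fail. We let every candidate expire independently and use the smallest one left. A candidate survives to time $t$ with probability $1/W(t)$ for an explicit sum $W(t)$, and both its privacy and its accuracy can be read off this formula.

**Paper organization.** Section 2 discusses earlier work, and Section 3 sets up the problem and the noise. Section 4 bounds the effect of one tuple on a clipped join. Section 5 gives the mechanism and proves the theorem. Sections 6 and 7 cover extensions and computation.

## 2 RELATED WORK

The closest work is [7], and we know of no other proof of (1). We keep three of its design choices: clipping by frequencies in the unclipped stream, thresholds that are powers of two and respond to the number of clipped tuples, and a summable sequence of budgets. Adaptive thresholds of this kind were used earlier for user-level counting [8]. On graphs, the clipping rule is the projection of Blocki et al. [4], whose stability on streams was shown by Jain et al. [13]. The idea of bounding the variation of the difference between neighboring answer sequences comes from [12, 14]. Recent work on unbounded streams [2] obtains sharper errors for counting when the participation bounds are known.

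Our two probabilistic tools are also known in substance, and we prove what we need about them. The noise is the tree noise of [10], arranged in doubling blocks as in the hybrid mechanism of [5], and analyzed by shifting the noise variables as in [3]. The expiry law is that of Durfee's iterative exponential mechanism [9], which he shows to be SVT with Gumbel noise; that variant of SVT appears in [6]. Our contribution is to combine these pieces without restarts, and the short analysis that results.

## 3 PRELIMINARIES

### 3.1 Notation

Let $Q=|R_1(\mathbf x_1)\bowtie\cdots\bowtie R_n(\mathbf x_n)|$ be a query of constant size. At each time $t\ge1$, a stream $\mathbf I$ either inserts a new tuple into one relation or does nothing. Tuples are tagged with their relation, and $\mathbf I^{(t)}$ is the set of tuples inserted up to time $t$.

A *boundary* is a pair $b=(i,\mathbf x)$ with $\mathbf x=\mathbf x_i\cap\mathbf x_j\neq\emptyset$ for some $j\ne i$. Let $m\ge1$ be the number of boundaries. For $b=(i,\mathbf x)$, the *$b$-key* of a tuple of $R_i$ is its projection on $\mathbf x$. The *frequency* of a $b$-key is the number of tuples having it, and $\mathrm{mf}_b$ is the largest such frequency.

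For a vector $\boldsymbol\tau=(\tau_b)_b$ of positive integers, $\mathrm{GS}_Q(\boldsymbol\tau)\ge1$ denotes any bound that is nondecreasing in $\boldsymbol\tau$ and has the following property:

> In an instance with $\mathrm{mf}_b\le\tau_b$ for all $b$, each tuple belongs to at most $\mathrm{GS}_Q(\boldsymbol\tau)$ join results.

Deleting a tuple preserves the constraints and removes exactly the results containing it. Hence both the exact global sensitivity and the polymatroid bound [1] used in [7] qualify. If no finite bound exists, then (1) is vacuous.

At time $t$ we put $\mu_b=\max\{1,\mathrm{mf}_b(\mathbf I^{(t)})\}$. In asymptotic bounds, $\log x$ stands for $\max\{2,\log_2x\}$, so that (1) and (2) make sense for small arguments.

### 3.2 Differential Privacy

Two streams are *neighbors* if one is obtained from the other by turning one insertion into an idle step. A mechanism $\mathcal M$ is *$\varepsilon$-DP* if

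$$\Pr[\mathcal M(\mathbf I)\in Y]\le e^{\varepsilon}\Pr[\mathcal M(\mathbf I')\in Y]$$

for all neighbors $\mathbf I,\mathbf I'$ and all measurable sets $Y$ of output sequences. The sets satisfying this inequality form a monotone class. It therefore suffices to check it on the first $T$ outputs, for every $T$.

### 3.3 Tree Noise

A *dyadic interval* is a set of integers $v=[i2^j,(i+1)2^j)$ with $i\ge1$ and $j\ge0$. Its elements all have the same number $h$ of binary digits. Let $c_v=h^{3/2}$ if $v$ is the whole block $[2^{h-1},2^h)$, and $c_v=h$ otherwise. Take independent variables $\xi_v$ with the Laplace density $\frac12e^{-|x|}$, and define

$$Z(t)=\sum_{v\ni t}c_v\,\xi_v .$$

The *variation* of a sequence $a(1),\dots,a(T)$ is $V(a)=\sum_{t=1}^T|a(t)-a(t-1)|$, where $a(0)=0$.

**Lemma 3.1.** *(i) On the times $1,\dots,T$, every fixed sequence $a$ and measurable set $Y$ satisfy*

$$\Pr[Z+a\in Y]\le e^{3V(a)}\Pr[Z\in Y].$$

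*(ii) If $t$ has $h$ binary digits and $0<\alpha<1$, then $\Pr\big[|Z(t)|>2h^{3/2}\ln(4/\alpha)\big]\le\alpha$.*

*Proof.* (i) Let $s$ have $h$ digits. The ray $[s,\infty)$ is a disjoint union of at most $h$ dyadic intervals covering $[s,2^h)$, and of all later blocks. Adding $1/c_v$ to $\xi_v$ for each of these intervals adds $\mathbf 1[t\ge s]$ to $Z(t)$. This shift of $\xi$ has $\ell_1$ norm at most $1+\sum_{g\ge2}g^{-3/2}\le3$.

Since $a(t)=\sum_s(a(s)-a(s-1))\mathbf 1[t\ge s]$, some shift of norm at most $3V(a)$ turns $Z$ into $Z+a$. It changes the joint density of the finitely many relevant $\xi_v$ by a factor of at most $e^{3V(a)}$.

(ii) Exactly $h$ dyadic intervals contain $t$, and one of them is a block. So $\lambda=1/(2h^{3/2})$ satisfies $\sum_{v\ni t}\lambda^2c_v^2\le\frac12$, and

$$\mathbb E\,e^{\pm\lambda Z(t)}=\prod_{v\ni t}(1-\lambda^2c_v^2)^{-1}\le2 .$$

Apply Markov's inequality for each sign. □

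## 4 THE SENSITIVITY OF CLIPPED JOINS

A tuple has *$b$-rank* $r$ if it is the $r$th tuple of the stream with its $b$-key. Let $\mathbf k=(k_b)_b$ be a vector of positive integers, called *levels*. The instance $\mathrm{Clip}(\mathbf I^{(t)},\mathbf k)$ consists of the tuples of $\mathbf I^{(t)}$ whose $b$-rank is at most $2^{k_b}$ for every boundary $b$ of their relation. Put

$$\Gamma(\mathbf k)=2^m\cdot\mathrm{GS}_Q\big((2^{k_b-1})_b\big).$$

### 4.1 The Static Setting

**Lemma 4.1.** *Each tuple belongs to at most $\Gamma(\mathbf k)$ join results of $\mathrm{Clip}(\mathbf I^{(t)},\mathbf k)$.*

*Proof.* Choose a parity for each boundary, and retain the tuples whose ranks all have the chosen parities. Each of these $2^m$ sub-instances has $\mathrm{mf}_b\le2^{k_b-1}$ for all $b$, and every join result lies in one of them. □

### 4.2 The Dynamic Setting

**Lemma 4.2.** *Let $\mathbf I'$ be $\mathbf I$ with the tuple $e$ removed, and fix $\mathbf k$. There are nondecreasing sequences $A$ and $A'$, with values in $[0,\Gamma(\mathbf k)]$ and $[0,m\Gamma(\mathbf k)]$ respectively, such that*

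$$Q\big(\mathrm{Clip}(\mathbf I^{(t)},\mathbf k)\big)-Q\big(\mathrm{Clip}(\mathbf I'^{(t)},\mathbf k)\big)=A(t)-A'(t)\quad\text{for all }t.$$

*Proof.* Let $C$ and $C'$ be the sets of all tuples kept from $\mathbf I$ and $\mathbf I'$. Restoring $e$ raises by one the $b$-rank of each later tuple sharing its $b$-key, and changes no other rank. Thus $C\setminus C'\subseteq\{e\}$. A tuple of $C'\setminus C$ must, for some $b$, share the $b$-key of $e$ and have $b$-rank exactly $2^{k_b}$ in $\mathbf I'$. Thus $|C'\setminus C|\le m$.

Let $A(t)$ count the join results formed in $C$ by time $t$ that use a tuple outside $C'$, and define $A'(t)$ symmetrically. All other results are common to both sides and cancel. Both counts are nondecreasing, and Lemma 4.1 bounds them. □

## 5 A MECHANISM WITHOUT RESTARTS

As in [7], the parameters are $\varepsilon$, $\beta$, and $\theta$. Define

$$\alpha=\frac{\beta}{2m+1},\qquad\varepsilon_k=\frac{\varepsilon\theta}{15m\,(k+1)^{1+\theta}}\quad(k\ge1).$$

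The $\varepsilon_k$ decrease, and $\sum_k\varepsilon_k\le\varepsilon/(15m)$ because $\int_1^\infty\theta x^{-1-\theta}dx=1$.

### 5.1 Expiring Thresholds

Let $N_{b,k}(t)$ be the number of tuples in $\mathbf I^{(t)}$ whose $b$-rank exceeds $2^k$. It equals the sum of $\max\{0,\text{frequency}-2^k\}$ over all $b$-keys, so it differs by at most 1 between neighbors. Define

$$w_{b,k}(s)=\mathbf 1[s>2^k]\cdot\frac{\alpha}{s^2}\,e^{\varepsilon_kN_{b,k}(s)},\qquad W_{b,k}(t)=1+\sum_{s=1}^tw_{b,k}(s).$$

Take variables $U_{b,k}$ uniform on $(0,1)$, independent of each other and of $Z$. Level $k$ of boundary $b$ *expires* at the first time $t$ with $U_{b,k}W_{b,k}(t)>1$. Call this time $D_{b,k}$; it may be infinite. Dropping the subscripts, we have

$$\Pr[D>t]=\frac1{W(t)},\qquad\Pr[D=t]=\frac{w(t)}{W(t-1)\,W(t)}.\tag{3}$$

### 5.2 Releasing the Answers

Write $|\mathbf k|=\sum_bk_b$. At time $t$, the mechanism takes the lowest surviving levels

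$$k_b(t)=\min\{k\ge1:D_{b,k}>t\}$$

and releases

$$\widetilde Q(\mathbf I^{(t)})=Q\big(\mathrm{Clip}(\mathbf I^{(t)},\mathbf k(t))\big)+\frac{\Gamma(\mathbf k(t))}{\varepsilon_{|\mathbf k(t)|}}\cdot Z(t).\tag{4}$$

A level with $2^k\ge t$ has not yet expired, so the minimum exists. Each $k_b(t)$ is nondecreasing in $t$, and (4) uses only the first $t$ steps of the stream.

**Theorem 5.1.** *Let $\varepsilon>0$, $0<\beta<1$, and $0<\theta\le1$. Mechanism (4) is $\varepsilon$-DP. For every stream $\mathbf I$ and every time $t$, with probability at least $1-\beta$,*

$$\big|\widetilde Q(\mathbf I^{(t)})-Q(\mathbf I^{(t)})\big|=O\Big(\frac{\mathrm{GS}_Q(\boldsymbol\mu)}{\varepsilon\theta}\cdot\log^{1.5}t\cdot\log^{1+\theta}\big(\max_b\mu_b\big)\cdot\log\frac1\beta\Big),$$

*where the constant depends only on $m$.*

*Proof.* **Privacy.** Fix neighbors $\mathbf I,\mathbf I'$ and a horizon $T$. Let $\mathbf D$ record the expiry times, with all values above $T$ merged into one. Only finitely many of its entries are random.

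Between $\mathbf I$ and $\mathbf I'$, each $w_{b,k}(s)$ changes by a factor of at most $e^{\varepsilon_k}$ in either direction, and hence so does each $W_{b,k}(t)$. By (3) and independence, the probability of any value of $\mathbf D$ changes by a factor of at most

$$\exp\Big(3m\sum_k\varepsilon_k\Big)\le e^{\varepsilon/5}.$$

Now condition on the same value of $\mathbf D$ for both streams. This fixes the levels $\mathbf k(t)$ and the scale $\sigma(t)=\Gamma(\mathbf k(t))/\varepsilon_{|\mathbf k(t)|}$ for $t\le T$, and leaves the law of $Z$ unchanged. Let $q(t)$ and $q'(t)$ be the clipped counts in (4) for the two streams, and put $a=(q-q')/\sigma$. The two output sequences are

$$q'+\sigma\cdot(Z+a)\qquad\text{and}\qquad q'+\sigma\cdot Z .$$

Since no level decreases, the times with $|\mathbf k(t)|=j$ form an interval $E_j$ on which $\mathbf k(t)$ is constant. By Lemma 4.2, on $E_j$ the sequence $a$ is a difference of two nonnegative nondecreasing sequences, one bounded by $\varepsilon_j$ and the other by $m\varepsilon_j$. When extended by zero outside $E_j$, each has variation at most twice its bound. Summing over $j$ gives

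$$V(a)\le2(m+1)\sum_j\varepsilon_j\le\frac{4\varepsilon}{15}.$$

By Lemma 3.1(i), the conditional probability of any set of outputs changes by a factor of at most $e^{4\varepsilon/5}$. Multiplying the two factors and summing over the values of $\mathbf D$ proves $\varepsilon$-DP.

**Utility.** Fix $t$, with $h$ binary digits. Let $\kappa_b$ be the least positive integer with $2^{\kappa_b}\ge\mu_b$, so that $2^{\kappa_b-1}\le\mu_b$. Put $L=\ln(t^3/\alpha^2)$. We exclude three events.

1. *For some $b$, level $\kappa_b$ has expired by time $t$.* We have $N_{b,\kappa_b}(s)=0$ for all $s\le t$, so $W_{b,\kappa_b}(t)\le1+\alpha\sum_{s\ge3}s^{-2}\le1+\alpha$. By (3), this event has probability at most $m\alpha$.

2. *Some level with $N_{b,k}(t)>L/\varepsilon_k$ survives time $t$.* Such a level has $2^k<t$, and so $W_{b,k}(t)\ge w_{b,k}(t)\ge t/\alpha$. By (3), it survives with probability at most $\alpha/t$. There are at most $mt$ such pairs $(b,k)$, so this event has probability at most $m\alpha$.

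3. *$|Z(t)|>2h^{3/2}\ln(4/\alpha)$.* By Lemma 3.1(ii), this event has probability at most $\alpha$.

With probability at least $1-\beta$, none of them occurs. Then $k_b(t)\le\kappa_b$ for all $b$. Consequently $\Gamma(\mathbf k(t))\le2^m\mathrm{GS}_Q(\boldsymbol\mu)$, and both $\varepsilon_{k_b(t)}$ and $\varepsilon_{|\mathbf k(t)|}$ are at least $\varepsilon_{|\boldsymbol\kappa|}$.

Clipping removes at most $\sum_bN_{b,k_b(t)}(t)\le mL/\varepsilon_{|\boldsymbol\kappa|}$ tuples, each of which belongs to at most $\mathrm{GS}_Q(\boldsymbol\mu)$ results of $\mathbf I^{(t)}$. Adding the noise term of (4), we obtain

$$\big|\widetilde Q(\mathbf I^{(t)})-Q(\mathbf I^{(t)})\big|\le\frac{\mathrm{GS}_Q(\boldsymbol\mu)}{\varepsilon_{|\boldsymbol\kappa|}}\Big(m\ln\frac{t^3}{\alpha^2}+2^{m+1}h^{3/2}\ln\frac4\alpha\Big).$$

The claim follows from $h=O(\log t)$ and $|\boldsymbol\kappa|+1=O(\log\max_b\mu_b)$. □

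**Recovering the original bound.** For $\theta\le1$, the bound (2) is at most the term of (1) with the largest $\mu_b$. For $\theta>1$, run the mechanism with parameter 1. This suffices because $(\log^\theta t)/\theta\ge2^\theta/\theta\ge1$ and $\log^{1+\theta}\mu_b\ge\log^2\mu_b$. Thus mechanism (4) attains the guarantee of [7, Theorem 5.5] over its whole range of parameters.

## 6 EXTENSIONS

The two extensions given in [7] carry over.

**Self-joins.** Suppose that each relation occurs at most $\ell$ times in the query. Regard the occurrences as separate relations, and split each time step into $\ell$ steps that insert the copies of the arriving tuple. Neighboring inputs become streams linked by a chain of at most $\ell$ neighboring pairs. Running (4) with $\varepsilon/\ell$ therefore gives $\varepsilon$-DP, at the cost of a constant factor in the error.

**Predicates.** Count only the join results that satisfy the predicate. Whether a result is counted depends only on its own tuples, and $\mathrm{GS}_Q$ remains a valid bound, so every proof above applies as written.

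## 7 IMPLEMENTATION

The random variables can be drawn when first needed. At time $t$, only $O(\log t)$ sums $W_{b,k}$ differ from 1, and $Z(t)$ has $O(\log t)$ terms. A table of key frequencies provides the ranks and the counts $N_{b,k}$.

Ranks never change and levels never fall, so the clipped instance only grows. A clipped tuple waits in a buffer, which is scanned on each of the $O(\log t)$ occasions when a level rises. Each tuple thus enters the join at most once. Apart from maintaining that join and evaluating $\mathrm{GS}_Q$ when a level rises, the mechanism takes $O(\log t)$ amortized arithmetic and table operations per step. The optimized implementation in [7] has constant amortized overhead, which this direct implementation does not match.
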